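# On Valuations, Representable as a Difference of Two Monotone Valuations, and a Criterion for Differences of Convex Functions

Claude

*Autonomous unpublished manuscript*

We prove a Jordan decomposition theorem for continuous, translation invariant, real valuations on the compact convex subsets of $R^n$, $n\ge 2$. Such a valuation is a difference of two monotone valuations if and only if it is Lipschitz, in the Hausdorff metric, on the convex subsets of the unit ball. Bounded variation along increasing chains of these subsets is a third equivalent condition. If the valuation is homogeneous of degree $k$, $1\le k\le n-1$, these conditions imply that its increments are dominated by those of a single mixed volume $V(K[k],L[n-k])$.

The case $k=n-1$ yields a description of differences of convex functions in every dimension. A continuous positively homogeneous function $f$ is a difference of two support functions if and only if its integral against the surface area measure of $K$ is Lipschitz in $K$ on the subsets of the unit ball. A locally Lipschitz function on an open subset of $R^d$ is locally a difference of two convex functions if and only if the linearized Monge–Ampère operator of every convex function takes it to a measure.

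## Introduction

On the line, differences of convex (d.c.) functions are recognized by their second derivative, which has to be a measure. This is Jordan's theorem on functions of bounded variation, applied to the first derivative. The search for a corresponding test in several variables goes back to Alexandrov [3].

Shapiro and Yomdin [20] found such a test for the functions with one $C^2$-smooth component. They also studied the space DCH of differences of support functions, which is Rådström's normed space of pairs of convex sets, and gave a bounded variation test for it in the plane. For the whole class in higher dimensions, the criteria known to us either postulate a pair of cyclically monotone maps [7], or test second differences along martingales (cf. [10]). The direct analogues of the one-dimensional condition fail. It is not enough that all second derivatives be measures (see the example in section III), nor that the function be d.c. along all convex curves [21].

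Our aim is to show that the one-dimensional criterion does extend, once mixed volumes are brought in. To a continuous function $f$ on the unit sphere we attach the functional
$$\Phi_f(K)=\int f\,dS_K ,$$
where $S_K$ is the surface area measure of the convex body $K$. It is known that the homogeneous extension of $f$ is convex exactly when $\Phi_f$ is monotone under inclusion (see [16] and the related work [22]). We prove that $f\in$ DCH exactly when $\Phi_f$ is Lipschitz on the bodies contained in the unit ball (theorem 3.1). We deduce that a locally Lipschitz function $f$ is locally d.c. exactly when the distribution $\operatorname{div}(\operatorname{cof}(\nabla^2h)\nabla f)$ is a measure for every convex function $h$, smooth or not (theorem 3.2).

The functionals $\Phi_f$ are the continuous translation invariant valuations of degree $n-1$ [15], and the result holds in all degrees. Our main theorem (theorem 2.1 with corollary 2.1) says that a continuous translation invariant valuation is a difference of two monotone ones if and only if it is Lipschitz, or equivalently of bounded variation, on the bodies in the unit ball. Jordan's own argument is not available here, since there is no reason for the variation of a valuation to be a valuation.

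Monotone valuations of degrees $1$ and $n-1$ were identified as mixed volumes by Firey [8] and McMullen [16]. Bernig and Fu [4] studied monotonicity in all degrees through the first variation. Smooth valuations are finite linear combinations of mixed volumes, by the work of Alesker [1], [2] and Knoerr [11], and so they are differences of monotone valuations. What is needed in general is a decomposition whose size is bounded by the Lipschitz constant alone. In degree one it comes from the theorems of Riesz and Minkowski. For $2\le k\le n-1$ we know of no earlier result of this kind.

The main step is theorem 1.1, which turns an integral estimate, valid for all smooth convex bodies, into a pointwise estimate for one body. Its proof combines separation with the solution of a Monge–Ampère equation. This combination was used in Kähler geometry by Chiose [6], Xiao [23] and Popovici [17] (see [12] for analogous inequalities for convex bodies). The passage from integral to pointwise bounds by separation is familiar from Maurey's factorization theorems [13].

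## I

Throughout, $n\ge2$ and $d=n-1$. We write $B$ for the closed unit ball of $R^n$, $\mathbb S$ for its boundary and $du$ for the area measure on $\mathbb S$. The letter $C$ stands for positive constants depending only on $n$. Functions on $\mathbb S$ are identified with their positively homogeneous extensions, and $\|\psi\|=\max_{\mathbb S}|\psi|$.

Let $\Pi$ be the class of nonempty compact convex sets in $R^n$, called bodies. The support function of $K$ is $h_K$, the Hausdorff distance is $\rho(K,K')=\|h_K-h_{K'}\|$, and $R(K)=\|h_K\|=\max_{x\in K}|x|$. Standard facts on bodies and mixed volumes are taken from [19]. The notation $K[k]$ means that the argument $K$ is repeated $k$ times.

For $h\in C^\infty(\mathbb S)$ put
$$Q_h(u)=\nabla^2h(u)+h(u)I ,$$
where $\nabla^2$ is the covariant Hessian. This is a quadratic form on $u^\perp$. Let $\mathcal H$ be the set of those $h$ for which $Q_h$ is everywhere positive definite, and let $\mathcal H_1=\{h\in\mathcal H:\|h\|\le1\}$. The elements of $\mathcal H$ are support functions. We call the corresponding bodies smooth and write $Q_K$ for $Q_{h_K}$. Smooth bodies are dense in $\Pi$, and $C^\infty(\mathbb S)=\mathcal H-\mathcal H$. For smooth bodies $dS_K=\det Q_K\,du$, and the mixed volume is

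$$V(K_1,\dots,K_n)=\frac1n\int_{\mathbb S}h_{K_1}\,\mathcal D(Q_{K_2},\dots,Q_{K_n})\,du. \tag{1.1}$$

Here $\mathcal D$ is the mixed discriminant, normalized by $\mathcal D(P,\dots,P)=\det P$. It is monotone in each argument on positive semidefinite forms.

We need some linear algebra in a Euclidean space of dimension $d=r+q$, where $r\ge0$ and $q\ge1$. Write $a^2=a\otimes a$, and let $P|E$ be the restriction of a form $P$ to a subspace $E$. Let $a_1,\dots,a_r$ be linearly independent, with orthogonal complement $E$. For positive definite $P$, Jacobi's formula for the minors of $P^{-1}$ gives

$$\det P\cdot\det\big[(P^{-1}a_i,a_j)\big]=|a_1\wedge\dots\wedge a_r|^2\det(P|E). \tag{1.2}$$

The left side is the coefficient of $t_1\cdots t_r$ in $\det(P+\sum t_ia_i^2)$. Polarizing in $P$, we get

$$\mathcal D(a_1^2,\dots,a_r^2,P_1,\dots,P_q)=\frac{q!}{d!}\,|a_1\wedge\dots\wedge a_r|^2\,\mathcal D(P_1|E,\dots,P_q|E). \tag{1.3}$$

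For dependent $a_i$ the left side of (1.3) vanishes.

Now let a positive definite $Q$ and a $q$-dimensional subspace $E$ be given. Choose a basis $a_1,\dots,a_r$ of $E^\perp$ which is orthonormal for the scalar product $(Q^{-1}\cdot,\cdot)$. By (1.2), it satisfies

$$a_i^2\le Q\quad(i=1,\dots,r),\qquad |a_1\wedge\dots\wedge a_r|^2=\frac{\det Q}{\det(Q|E)}. \tag{1.4}$$

**Definition 1.1.**

Let $1\le q\le d$, and let $G_q$ be the compact manifold of pairs $(u,E)$, where $u\in\mathbb S$ and $E$ is a $q$-dimensional subspace of $u^\perp$. For a continuous function $\tau\ge0$ on $G_q$ and $h\in\mathcal H$ we set

$$w_h(u)=\max_E\frac{\tau(u,E)}{\det(Q_h(u)|E)}. \tag{1.5}$$

The function $w_h$ is continuous on $\mathbb S$. For fixed $u$, its value is a convex function of $h\in\mathcal H$, because $1/\det P$ is convex on positive definite forms.

**Theorem 1.1.**

*Let $\tau\ge 0$ be continuous on $G_q$ and let $M>0$. Suppose that*

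$$\int_{\mathbb S}w_h\det Q_h\,du\le M\qquad\text{for all }h\in\mathcal H_1. \tag{1.6}$$

*Then there is a smooth body $L$ with $R(L)^q\le CM$ such that*

$$\tau(u,E)\le\det(Q_L(u)|E)\qquad\text{for all }(u,E)\in G_q. \tag{1.7}$$

We use the following consequence of the solution of the Minkowski problem.

**Lemma 1.1.**

*There is $c>0$, depending only on $n$, such that for every $C^\infty$ probability density $p$ on $\mathbb S$ some $h\in\mathcal H_1$ satisfies $\det Q_h\ge cp$.*

**Proof.**

The function $F(u)=p(u)+p(-u)+1$ is smooth and positive, and $\int uF\,du=0$. By the existence and regularity theorem for the Minkowski problem [5], such a function equals $\det Q_K$ for a smooth body $K$. The surface area of $K$ is $\int F\,du\le C$. Hence $\operatorname{vol}K\le C$ by the isoperimetric inequality.

Translate $K$ so that $0\in K$, and take $x\in K$ with $|x|=R(K)$. Then $h_K(u)\ge\max\{(x,u),0\}$. Since $F\ge1$,
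$$n\operatorname{vol}K=\int h_KF\,du\ge R(K)\int\max\{u_1,0\}\,du .$$
Thus $R(K)\le C$, and $h=h_K/R(K)$ is as required. □

**Proof of theorem 1.1.**

Put $r=d-q$. By (1.3) and (1.4),
$$\frac{\det Q}{\det(Q|E)}\le\frac{d!}{q!}\,\mathcal D(Q[r],I[q]).$$
For $Q=Q_h$ with $h\in\mathcal H_1$, the integral of the right side is at most $C$, by (1.1) and the monotonicity of mixed volumes. So, after adding a small constant to $\tau$, we may assume that $\tau>0$ and that (1.6) holds with $2M$ in place of $M$.

We claim that for every Borel probability measure $\nu$ on $\mathbb S$ there is $\bar h\in\mathcal H_1$ with

$$\int w_{\bar h}\,d\nu\le 4M/c. \tag{1.8}$$

Since $\tau$ is positive and continuous, we have $\tau(u,E)\le2\tau(gu,gE)$ on $G_q$ for all $g$ in some neighborhood of the identity of $SO(n)$. Take a smooth probability density $\eta$ on $SO(n)$ supported in this neighborhood. The probability measure
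$$\varphi\mapsto\iint\varphi(gu)\,\eta(g)\,dg\,d\nu(u)$$
has a $C^\infty$ density $p$. Let $h$ be given by lemma 1.1 for this $p$, and set
$$\bar h=\int (h\circ g)\,\eta(g)\,dg\in\mathcal H_1 .$$
We have $\det(Q_{h\circ g}(u)|E)=\det(Q_h(gu)|gE)$. Therefore $w_{h\circ g}(u)\le2w_h(gu)$ for $g$ in the support of $\eta$. By Jensen's inequality,
$$\int w_{\bar h}\,d\nu\le2\iint w_h(gu)\,\eta(g)\,dg\,d\nu(u)=2\int w_h\,p\,du\le\frac2c\int w_h\det Q_h\,du\le\frac{4M}c .$$
This proves (1.8).

Put $\lambda=5M/c$ and consider two convex subsets of $C(\mathbb S)$:
$$W=\{F: F\ge w_h\text{ for some }h\in\mathcal H_1\},\qquad O=\{F:\max F<\lambda\}.$$
The set $O$ is open. If $W$ and $O$ were disjoint, a nonzero measure $\nu$ would satisfy $\int F\,d\nu\ge\int F'\,d\nu$ for all $F\in W$, $F'\in O$. This measure is nonnegative, since $O$ is stable under subtraction of nonnegative functions. After normalizing it we would get $\int w_h\,d\nu\ge\lambda$ for every $h\in\mathcal H_1$, contrary to (1.8).

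Hence $w_h<\lambda$ on $\mathbb S$ for some $h\in\mathcal H_1$. The body $L$ with $h_L=\lambda^{1/q}h$ satisfies (1.7), and $R(L)^q\le\lambda$. □

## II

A function $\mu:\Pi\to R$ is a valuation if
$$\mu(K\cup K')+\mu(K\cap K')=\mu(K)+\mu(K')$$
whenever $K,K',K\cup K'\in\Pi$. *All valuations below are assumed continuous and translation invariant.* Those homogeneous of degree $k$ form the space $\mathrm{Val}_k$. We recall the following facts ([14]; [19], chapter 6).

Every valuation is a sum $\mu_0+\dots+\mu_n$ with $\mu_k\in\mathrm{Val}_k$. Here $\mu_0$ is constant and $\mu_n$ is a multiple of volume. For $k\ge1$, each $\mu\in\mathrm{Val}_k$ has a unique polarization $\mu(K_1,\dots,K_k)$. It is symmetric, continuous and Minkowski linear in each argument, and $\mu(K[k])=\mu(K)$.

Identifying bodies with their support functions, we extend the polarization to a $k$-linear form on
$$\mathrm{DCH}=\{h_K-h_{K'}:K,K'\in\Pi\}.$$
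This space contains $C^\infty(\mathbb S)$ and so is dense in $C(\mathbb S)$. We shall often use the identity

$$\mu(K')-\mu(K)=\sum_{i=0}^{k-1}\mu\big(h_{K'}-h_K,\,K'[i],\,K[k-1-i]\big). \tag{2.1}$$

**Definition 2.1.**

A valuation $\mu$ is monotone if $K\subseteq K'$ implies $\mu(K)\le\mu(K')$. For any valuation we set
$$\operatorname{Lip}\mu=\sup\Big\{\frac{|\mu(K)-\mu(K')|}{\rho(K,K')}:K,K'\subseteq B,\ K\ne K'\Big\},$$
$$\operatorname{Var}\mu=\sup\Big\{\sum_{j=1}^N|\mu(K_j)-\mu(K_{j-1})|:K_0\subseteq\dots\subseteq K_N\subseteq B\Big\}.$$
We say that the first variation of $\mu$ at $K$ is a measure if there is a finite signed measure $\sigma$ on $\mathbb S$ with
$$\lim_{t\to0^+}\frac{\mu(K+tA)-\mu(K)}t=\int h_A\,d\sigma\qquad\text{for all }A\in\Pi .$$

For $\mu\in\mathrm{Val}_k$, $k\ge1$, the limit equals $k\mu(A,K[k-1])$. By the Riesz theorem, the first variation at $K$ is a measure if and only if there is a constant $c_K$ with

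$$|\mu(\psi,K[k-1])|\le c_K\|\psi\|\qquad\text{for all }\psi\in\mathrm{DCH}. \tag{2.2}$$

**Theorem 2.1.**

*Let $\mu\in\mathrm{Val}_k$, $1\le k\le n-1$. The following conditions are equivalent:*

*(a) $\operatorname{Lip}\mu<\infty$.*

*(b) $\operatorname{Var}\mu<\infty$.*

*(c) The first variation of $\mu$ at every $K\in\Pi$ is a measure.*

*(d) $\mu$ is a difference of two monotone valuations.*

*(e) There is a body $L$ such that, for all bodies $K\subseteq K'$,*

$$|\mu(K')-\mu(K)|\le V(K'[k],L[n-k])-V(K[k],L[n-k]). \tag{2.3}$$

*Moreover, $\operatorname{Lip}\mu$, $\operatorname{Var}\mu$ and the least value of $R(L)^{n-k}$ in (e) bound one another up to factors depending only on $n$.*

The substance of the theorem is that each of (a), (b) implies (e). We reduce this to combinations of mixed volumes by means of a known result.

**Theorem 2.2** (Knoerr [11], on the basis of Alesker [1], [2]).

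*Let $\mu\in\mathrm{Val}_k$, $1\le k\le n-1$, and $\eta\in C_c^\infty(GL(n,R))$. Then the valuation $K\mapsto\int\mu(gK)\eta(g)\,dg$ is a finite linear combination of mixed volumes $V(K[k],L_1,\dots,L_{n-k})$ with smooth bodies $L_i$.*

In [11] this is proved for all smooth vectors of the natural representation of $GL(n,R)$ in $\mathrm{Val}_k$. The averages above are such vectors.

Put $r=k-1$ and $q=n-k$, so that $r+q=d$. In the next three lemmas $\mu$ is a finite sum

$$\mu(K)=\sum_l c_l\,V(K[k],L_{l1},\dots,L_{lq}) \tag{2.4}$$

with smooth $L_{li}$, and $m=\min\{\operatorname{Lip}\mu,\operatorname{Var}\mu\}$. The constants $C$ will not depend on this representation.

For quadratic forms $X_1,\dots,X_r$ on $u^\perp$ let
$$\theta_u(X_1,\dots,X_r)=\sum_lc_l\,\mathcal D\big(X_1,\dots,X_r,Q_{L_{l1}}(u),\dots,Q_{L_{lq}}(u)\big).$$
By (1.1), for $\psi,h_1,\dots,h_r\in C^\infty(\mathbb S)$,

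$$\mu(\psi,h_1,\dots,h_r)=\frac1n\int\psi\,\theta_u(Q_{h_1},\dots,Q_{h_r})\,du. \tag{2.5}$$

Define a continuous function on $G_q$ by
$$\tau(u,E)=\Big|\sum_lc_l\,\mathcal D\big(Q_{L_{l1}}(u)|E,\dots,Q_{L_{lq}}(u)|E\big)\Big|.$$
If $a_1,\dots,a_r\in u^\perp$ are independent and $E$ is their orthogonal complement in $u^\perp$, then (1.3) gives

$$|\theta_u(a_1^2,\dots,a_r^2)|=\frac{q!}{d!}\,|a_1\wedge\dots\wedge a_r|^2\,\tau(u,E). \tag{2.6}$$

**Lemma 2.1.**

*If $h\in\mathcal H$ and $\frac12\le h\le1$, then $\int|\theta_u(Q_h[r])|\,du\le Cm$.*

**Proof.**

Let $\psi\in C^\infty(\mathbb S)$, $0\le\psi\le1$. For small $\varepsilon>0$ we have $h-\varepsilon\psi\in\mathcal H_1$ and
$$\mu(h-\varepsilon\psi)-\mu(h)=-k\varepsilon\,\mu(\psi,h[r])+O(\varepsilon^2).$$
Hence $k|\mu(\psi,h[r])|\le\operatorname{Lip}\mu$.

Next let $t_j=\frac12+\frac j{2N}$, $j=0,\dots,N$. For large $N$ the functions
$$t_jh\ \le\ t_jh+\frac\psi{4N}\ \le\ t_{j+1}h\qquad(j=0,\dots,N-1)$$
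all lie in $\mathcal H_1$. They define an increasing chain of bodies in $B$, so
$$\operatorname{Var}\mu\ge\sum_{j=0}^{N-1}\Big|\mu\Big(t_jh+\frac\psi{4N}\Big)-\mu(t_jh)\Big|=\sum_{j=0}^{N-1}\frac{k\,t_j^r}{4N}\,|\mu(\psi,h[r])|+O(N^{-1}).$$
Letting $N\to\infty$, we get $k|\mu(\psi,h[r])|\le2^{r+2}\operatorname{Var}\mu$.

Thus $|\mu(\psi,h[r])|\le Cm$ for all these $\psi$. By (2.5), this bounds the integrals of the positive and of the negative part of $\theta_u(Q_h[r])$. □

**Lemma 2.2.**

*Let $w_h$ be defined by (1.5) with the function $\tau$ above. Then $\int w_h\det Q_h\,du\le Cm$ for all $h\in\mathcal H_1$.*

**Proof.**

If $r=0$, then $w_h\det Q_h=|\theta_u|$ and lemma 2.1 applies. Let $r\ge1$. Fix $h\in\mathcal H_1$ and $\varepsilon>0$, and put
$$F=\frac{q!}{d!}\,w_h\det Q_h .$$

At a point $u_0$ take a subspace $E$ giving the maximum in (1.5), and take vectors $a_i$ satisfying (1.4) for $Q=Q_h(u_0)$. By (2.6), $|\theta_{u_0}(a_1^2,\dots,a_r^2)|=F(u_0)$. Let $a_i(u)$ be the orthogonal projection of $a_i$ to $u^\perp$. By continuity, on a spherical cap around $u_0$ we have

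$$a_i(u)^2\le2Q_h(u),\qquad |\theta_u(a_1(u)^2,\dots,a_r(u)^2)|\ge F(u)-\varepsilon. \tag{2.7}$$

Cover $\mathbb S$ by finitely many such open caps, and remove from each the closures of the preceding ones. We obtain disjoint open sets $U_j$ whose union has full measure, and vectors $a_{j1},\dots,a_{jr}\in R^n$ for which (2.7) holds on $U_j$.

Take $\chi_j\in C_c^\infty(U_j)$ with $0\le\chi_j\le1$. For $\lambda>0$ and $s_1,\dots,s_r\in[0,2\pi]$ set
$$\psi_i(u)=\lambda^{-2}\sum_j\chi_j(u)\cos\big(\lambda(a_{ji},u)+s_i\big),\qquad i=1,\dots,r.$$
As $\lambda\to\infty$, uniformly in $u$ and the $s_i$, we have $\psi_i\to0$ and

$$Q_{\psi_i}(u)=-\sum_j\chi_j(u)\cos\big(\lambda(a_{ji},u)+s_i\big)\,a_{ji}(u)^2+O(\lambda^{-1}). \tag{2.8}$$

So for large $\lambda$ we have $\|\psi_i\|\le1$ and $Q_{\psi_i}\ge-3Q_h$. Then, for every $J\subseteq\{1,\dots,r\}$, the function
$$h_J=\frac34+\frac18\Big(h+\frac1{3r}\sum_{i\in J}\psi_i\Big)$$
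belongs to $\mathcal H$ and takes values in $[\frac12,1]$. By the polarization formula,
$$\sum_J(-1)^{r-|J|}\,\theta_u(Q_{h_J}[r])=\frac{r!}{(24r)^r}\,\theta_u(Q_{\psi_1},\dots,Q_{\psi_r}).$$
Lemma 2.1 now gives

$$\int|\theta_u(Q_{\psi_1},\dots,Q_{\psi_r})|\,du\le Cm. \tag{2.9}$$

Since the $U_j$ are disjoint, (2.8) shows that the integrand in (2.9) equals
$$\sum_j\chi_j^r\,\big|\theta_u(a_{j1}(u)^2,\dots,a_{jr}(u)^2)\big|\prod_{i=1}^r\big|\cos(\lambda(a_{ji},u)+s_i)\big|+O(\lambda^{-1}).$$
Average (2.9) over $s_1,\dots,s_r$. This replaces the product by $(2/\pi)^r$. Letting $\lambda\to\infty$ and using (2.7), we get
$$\int\sum_j\chi_j^r\,(F-\varepsilon)\,du\le Cm .$$
It remains to let $\chi_j$ increase to the indicator function of $U_j$, and then to let $\varepsilon\to0$. □

**Lemma 2.3.**

*For every $\varepsilon>0$ the valuation (2.4) satisfies (2.3) with a body $L$ such that $R(L)^q\le C(m+\varepsilon)$.*

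**Proof.**

By lemma 2.2 and theorem 1.1, there is a smooth body $L$ of this size satisfying (1.7). By (2.6) and (1.3), the inequality

$$|\theta_u(X_1,\dots,X_r)|\le\mathcal D(X_1,\dots,X_r,Q_L(u)[q]) \tag{2.10}$$

holds for $X_i=a_i^2$. (If the $a_i$ are dependent, both sides vanish.) Every positive semidefinite form is a sum of forms $a^2$. So, by multilinearity and the triangle inequality, (2.10) holds for all positive semidefinite $X_i$.

Let $K\subseteq K'$ be smooth bodies. Then $h_{K'}-h_K\ge0$, and (2.1), (2.5), (2.10) give
$$|\mu(K')-\mu(K)|\le\frac1n\sum_{i=0}^r\int(h_{K'}-h_K)\,\mathcal D\big(Q_{K'}[i],Q_K[r-i],Q_L[q]\big)\,du .$$
By (1.1), and by (2.1) for the valuation $V(\cdot[k],L[q])$, the right side is that of (2.3).

For arbitrary $K\subseteq K'$ choose smooth $K_j,K_j'$ within distance $1/j$ of $K,K'$. Apply the result to the pair $K_j\subseteq K_j'+\frac2jB$ and let $j\to\infty$. □

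**Proof of theorem 2.1.**

*Each of (a), (b) implies (e).* Let $m=\min\{\operatorname{Lip}\mu,\operatorname{Var}\mu\}<\infty$. Take smooth probability densities $\eta_j$ on $GL(n,R)$ whose supports are compact, shrink to the identity and consist of operators of norm at most $2$. Set
$$\mu^j(K)=\int\mu(gK)\,\eta_j(g)\,dg .$$
Then $\mu^j(K)\to\mu(K)$ for every $K$.

We have $\mu(gK)=2^k\mu(\frac12gK)$. For $\|g\|\le2$ the map $K\mapsto\frac12gK$ preserves inclusions, takes subsets of $B$ to subsets of $B$, and does not increase $\rho$. Hence
$$\operatorname{Lip}\mu^j\le2^k\operatorname{Lip}\mu,\qquad\operatorname{Var}\mu^j\le2^k\operatorname{Var}\mu .$$
By theorem 2.2 and lemma 2.3, $\mu^j$ satisfies (2.3) with a body $L_j$ such that $R(L_j)^q\le C(m+1/j)$. By Blaschke's selection theorem, a subsequence of $L_j$ converges to a body $L$. Passing to the limit, we obtain (2.3) for $\mu$, with $R(L)^q\le Cm$.

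*(e) implies (a), (b) and (d).* Write $v(K)=V(K[k],L[q])$. The valuations $v$ and $v+\mu$ are monotone, which gives (d). Also
$$\operatorname{Var}\mu\le v(B)\le CR(L)^q .$$
Let $K,K'\subseteq B$ and $\varepsilon=\rho(K,K')\le2$. The body $K+\varepsilon B$ contains both $K$ and $K'$, and is contained in $K'+2\varepsilon B$. Therefore
$$|\mu(K)-\mu(K')|\le[v(K+\varepsilon B)-v(K)]+[v(K'+2\varepsilon B)-v(K')]\le CR(L)^q\,\varepsilon ,$$
by the multilinearity and monotonicity of mixed volumes. This proves (a), and completes the comparison of the three quantities.

*(d) implies (b).* A monotone valuation $v$ has $\operatorname{Var}v\le v(B)-v(\{0\})$.

*(a) implies (c).* By homogeneity, $\mu$ is Lipschitz on the subsets of any ball. Hence, for given $A,A'\in\Pi$ and all small $t>0$,
$$|\mu(K+tA)-\mu(K+tA')|\le c_K\,t\,\rho(A,A'),$$
with $c_K$ independent of $A,A'$. Dividing by $t$ and letting $t\to0$, we get (2.2).

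*(c) implies (a).* For $k=1$ this is immediate from (2.2). Let $r=k-1\ge1$, and give DCH the norm
$$\|f\|_*=\inf\{R(K)+R(K'):f=h_K-h_{K'}\}.$$
It is complete, since a Minkowski series $\sum K_j$ converges when $\sum R(K_j)<\infty$. For $\psi\in\mathrm{DCH}$ with $\|\psi\|\le1$ consider the $r$-linear form
$$(f_1,\dots,f_r)\mapsto\mu(\psi,f_1,\dots,f_r).$$
Each of these forms is bounded for $\|\cdot\|_*$, because the polarization of $\mu$ is bounded on the subsets of any ball. By (2.2) and the polarization formula, the family of all these forms is bounded at each point $(f_1,\dots,f_r)$. The uniform boundedness principle for multilinear forms gives a constant $M$ such that
$$|\mu(\psi,K_1,\dots,K_r)|\le M\|\psi\|\qquad(\psi\in\mathrm{DCH},\ K_i\subseteq B).$$
By (2.1), $\operatorname{Lip}\mu\le kM$. □

**Corollary 2.1.**

*For a continuous translation invariant valuation $\mu$, not necessarily homogeneous, the following are equivalent: $\operatorname{Lip}\mu<\infty$; $\operatorname{Var}\mu<\infty$; $\mu$ is a difference of two monotone valuations.*

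**Proof.**

Fix distinct $t_0,\dots,t_n\in(0,1]$. Since $\mu(tK)=\sum t^k\mu_k(K)$, each $\mu_k(K)$ is a fixed linear combination of the numbers $\mu(t_jK)$. So $\operatorname{Lip}\mu$ is finite if and only if all $\operatorname{Lip}\mu_k$ are finite, and the same holds for $\operatorname{Var}$.

The components $\mu_0$ and $\mu_n$ have all three properties, and theorem 2.1 applies to the others. Hence the first two conditions are equivalent and imply the third. The third implies $\operatorname{Var}\mu<\infty$, as above. □

**Corollary 2.2.**

*Every monotone $\mu\in\mathrm{Val}_k$, $1\le k\le n-1$, is a summand of a mixed volume. More precisely, there are a body $L$ with $R(L)^{n-k}\le C\mu(B)$ and a monotone $\mu'\in\mathrm{Val}_k$ such that*
$$\mu(K)+\mu'(K)=V(K[k],L[n-k])\qquad\text{for all }K\in\Pi .$$

Indeed, in this case $\operatorname{Var}\mu\le\mu(B)$.

## III

We now turn to differences of convex functions. For $f\in C(\mathbb S)$ the functional $\Phi_f(K)=\int f\,dS_K$ belongs to $\mathrm{Val}_{n-1}$. For $f=h_A$ it equals $nV(K[n-1],A)$. The following lemma is known [16]; we include the short proof.

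**Lemma 3.1.**

*Let $g\in C(\mathbb S)$. The valuation $\Phi_g$ is monotone if and only if the positively homogeneous extension of $g$ is convex.*

**Proof.**

If $g$ is convex, it is a support function, and $\Phi_g$ is a multiple of a mixed volume.

Conversely, let $\Phi_g$ be monotone and let $x,y\in R^n$ be linearly independent. In their plane take a triangle $\Delta$ whose sides have outer normals in the directions $x$, $y$, $-x-y$ and lengths $|x|$, $|y|$, $|x+y|$. Let $J$ be its third side, and let $Z$ be a unit cube in the orthogonal complement of the plane. Then
$$\Phi_g(\varepsilon\Delta+Z)=\varepsilon\,[g(x)+g(y)+g(-x-y)]+O(\varepsilon^2),$$
$$\Phi_g(\varepsilon J+Z)=\varepsilon\,[g(x+y)+g(-x-y)].$$
Since $J\subseteq\Delta$, we get $g(x+y)\le g(x)+g(y)$. By continuity this holds for all $x,y$. □

**Theorem 3.1.**

*For a continuous positively homogeneous function $f$ on $R^n$, $n\ge2$, the following conditions are equivalent:*

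*(a) $f\in\mathrm{DCH}$.*

*(b) $\operatorname{Lip}\Phi_f<\infty$.*

*(c) $\operatorname{Var}\Phi_f<\infty$.*

*(d) The first variation of $\Phi_f$ at every body is a measure.*

*Moreover, the number*
$$\min\{R(A):\ h_A+f\text{ and }h_A-f\text{ are convex}\}$$
*is comparable with $\operatorname{Lip}\Phi_f$ and with $\operatorname{Var}\Phi_f$, up to factors depending only on $n$.*

**Proof.**

For $\mu=\Phi_f$ and $L=nA$, inequality (2.3) says that $\Phi_{h_A+f}$ and $\Phi_{h_A-f}$ are monotone. By lemma 3.1, this means that $h_A\pm f$ are convex.

Such a body $A$ exists if and only if $f\in\mathrm{DCH}$. In one direction, $f=(h_A+f)-h_A$. In the other, for $f=h_K-h_{K'}$ take $A=K+K'$. Now apply theorem 2.1 with $k=n-1$. □

**Remark 3.1.**

Theorem 2.2 is not needed for theorem 3.1. Averaging $\Phi_f$ over $SO(n)$ with a smooth density gives $\Phi_{\tilde f}$ with $\tilde f\in C^\infty(\mathbb S)=\mathcal H-\mathcal H$, and this is already of the form (2.4).

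**Remark 3.2.**

By continuity, it suffices to check (b) on $n$-dimensional polytopes. Thus $f$ is a difference of two support functions if and only if the finite sum
$$\sum_F f(u_F)\operatorname{vol}_{n-1}(F),$$
taken over the facets $F$ of $P$ with outer unit normals $u_F$, is a Lipschitz function of the polytope $P\subseteq B$.

Finally we consider functions without homogeneity. Let $D\subseteq R^d$ be open, $d\ge1$. As in [20], $DC(D)$ is the space of functions which are differences of two convex functions near each point of $D$. If $D$ is convex, such a function has a decomposition on the whole of $D$, by Hartman's theorem [9].

For a smooth convex function $h$ on $R^d$, the cofactor matrix $T_h=\operatorname{cof}\nabla^2h$ is symmetric and positive semidefinite, and its rows are divergence free. (For $d=1$ it equals $1$.) Its entries are constant multiples of mixed Monge–Ampère measures of $d-1$ copies of $h$ and a quadratic form. Mixed Monge–Ampère measures are defined for all convex functions and are weakly continuous under locally uniform convergence [18]. So $T_h=(T_h^{ij})$ is defined for every convex $h:R^d\to R$. It is a divergence free, positive semidefinite matrix of Radon measures, and it depends weakly continuously on $h$.

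**Definition 3.1.**

For continuous $f$ on $D$ and convex $h:R^d\to R$, let $\mathcal L_hf$ be the distribution

$$\langle\mathcal L_hf,\varphi\rangle=\sum_{i,j}\int f\,\partial_i\partial_j\varphi\;dT_h^{ij},\qquad\varphi\in C_c^\infty(D). \tag{3.1}$$

For smooth $f$ we have $\mathcal L_hf=\sum\partial_i\partial_jf\;T_h^{ij}$, since $T_h$ is symmetric and divergence free. Thus $\mathcal L_h$ is the linearization of the Monge–Ampère operator at $h$. For $d=1$ it is the second derivative.

**Theorem 3.2.**

*A locally Lipschitz function $f$ on $D$ belongs to $DC(D)$ if and only if $\mathcal L_hf$ is a signed Radon measure on $D$ for every convex function $h:R^d\to R$.*

**Proof.**

If $g$ is smooth and convex, then $\mathcal L_hg\ge0$. By mollification and (3.1), the same holds for any convex $g$ on an open ball. A nonnegative distribution is a measure, and the necessity follows.

Suppose now that all $\mathcal L_hf$ are measures. Fix $x_0\in D$ and $\chi\in C_c^\infty(D)$ equal to $1$ near $x_0$. Let $f_0=\chi f$, extended by zero to $R^d$. For the mollifications $f_\varepsilon$ of $f$,
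$$\mathcal L_h(\chi f_\varepsilon)-\chi\,\mathcal L_hf_\varepsilon=\sum_{i,j}\big(2\,\partial_i\chi\,\partial_jf_\varepsilon+f_\varepsilon\,\partial_i\partial_j\chi\big)T_h^{ij}.$$
The measures on the right have uniformly bounded total variation, because $f$ is locally Lipschitz. Letting $\varepsilon\to0$, we see that $\mathcal L_hf_0$ is a finite measure with compact support, for every convex $h$.

Put $n=d+1$, and define a continuous positively homogeneous function on $R^n=R^d\times R$ by
$$F(x,t)=t\,f_0(x/t)\quad(t>0),\qquad F(x,t)=0\quad(t\le0).$$
Let $K$ be a smooth body and $h=h_K(\cdot,1)$. Under the substitution $u=(x,1)/\omega$, where $\omega=(1+|x|^2)^{1/2}$, we have
$$du=\omega^{-d-1}dx,\qquad F(u)=\omega^{-1}f_0(x),\qquad\det Q_K(u)=\omega^{d+2}\det\nabla^2h(x).$$
Therefore
$$\Phi_F(K)=\int_{R^d}f_0\det\nabla^2h\,dx .$$
Differentiating in the direction of $\psi\in C^\infty(\mathbb S)$, we obtain

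$$d\cdot\Phi_F(\psi,K[d-1])=\langle\mathcal L_hf_0,\ \psi(\cdot,1)\rangle. \tag{3.2}$$

Both sides of (3.2) are continuous in $K$, so it holds for every $K\in\Pi$.

Since $\mathcal L_hf_0$ is a finite measure with compact support, (3.2) gives
$$|\Phi_F(\psi,K[d-1])|\le c_K\|\psi\|$$
for smooth $\psi$. Approximating bodies by smooth bodies, we extend this to all $\psi\in\mathrm{DCH}$. Thus $\Phi_F$ satisfies (2.2) at every $K$, and $F\in\mathrm{DCH}$ by theorem 3.1. It follows that $f_0=F(\cdot,1)$ is a difference of two convex functions on $R^d$. Since $f=f_0$ near $x_0$, the proof is complete. □

**Example.**

For $d\ge2$ one cannot restrict theorem 3.2 to smooth functions $h$. Let
$$f(x)=|x|^{5/2}\sin(1/|x|),\qquad f(0)=0 .$$
This function is of class $C^1$. Its second derivatives are $O(|x|^{-3/2})$ near the origin, and so they are locally integrable. Hence $\mathcal L_hf$ is a measure for every smooth convex $h$.

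Now take $h(x)=|x_2|+\dots+|x_d|$. The only nonzero entry of $T_h$ is $T_h^{11}$, which is $2^{d-1}$ times the length measure on the $x_1$-axis. So $\mathcal L_hf$ is $2^{d-1}$ times the second derivative of the restriction of $f$ to this axis. Its leading term $-|x_1|^{-3/2}\sin(1/|x_1|)$ is not absolutely integrable at zero, and the remaining terms are. Thus $\mathcal L_hf$ is not a measure, and $f\notin DC(R^d)$.
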